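# Learning Conventions at the Cost of a Feedback Arc Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long two agents with noisy payoffs need to identify the conventions of an unknown $N\times N$ coordination game. Because the conventions form a perfect matching, it suffices to refute a feedback arc set of the other joint actions. We prove that in every game, as the error probability $\delta$ tends to zero, the optimal number of rounds is $\Theta(\tau^*\log\frac1\delta)$, where $\tau^*$ is a weighted fractional feedback arc set number. At finite confidence we obtain a three-term bound and prove it minimax optimal up to logarithmic factors. Checking a feedback arc set costs the $\ell_1$ norm of its weights times $\log\frac1\delta$, while finding one costs $N$ times the $\ell_2$ norm. The same bounds hold under imperfect monitoring, with play that depends on the expected payoffs only through the losses from miscoordinating.

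## 1 Introduction

Before agents can agree on a convention, they must find out which joint actions are conventions. Wang and Sandholm [15] define a coordination game as an $N\times N$ game with $N$ strict Nash equilibria. Their agents sample the whole game until every best response is separated from every alternative. This takes at least of order $N^2/\Delta_{\min}^2$ rounds, where $\Delta_{\min}$ is the smallest payoff gap, so a single near-tie can stall them.

The definition, however, is a strong promise. A joint action that looks like an equilibrium can still be ruled out if it cannot be completed to a full set of $N$ equilibria. *How much of a coordination game must the agents learn in order to know its conventions?*

We answer this question with an algorithm and matching lower bounds. Give each non-convention the cost $w=1/\text{gap}^2$, and regard it as an arc of a directed graph on the conventions. Simultaneously for every feedback arc set $F$ of this graph, our algorithm takes

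$$
O\Big(\|w_F\|_1\log\tfrac1\delta\Big)+\tilde O\big(N\|w_F\|_2\big)+\tilde O(N\kappa)
$$

expected rounds, where $\kappa$ is a weighted core number. The same holds for fractional $F$. The three terms pay for checking a certificate, finding it, and guessing the answer. The first term, optimized over fractional $F$, is necessary in every game. Each of the other two is necessary in suitable games.

The main new tool is a sampling rule: pack cycles into the graph, and sample each arc in proportion to the *square root* of its load.

## 2 Definitions and background

### 2.1 Coordination games and their certificates

Agent 1 chooses a row and agent 2 a column of an $N\times N$ game, $N\ge2$. We call a joint action a *cell*, and a row or column a *line*. When cell $e$ is played, agent $i$ receives $u_i(e)$ plus zero-mean 1-sub-Gaussian noise. The noise is independent across rounds, and its law may depend on the cell. After scaling, this includes bounded noise.

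As in [15], the game has $N$ strict Nash equilibria, called *conventions*. No two share a line, so they form a perfect matching $M^*$ of rows to columns.

**Definition 1 [Gaps and costs]** *The gaps of a cell $e=(i,j)$ are*
$$\alpha_e=\max_l u_1(l,j)-u_1(e),\qquad \beta_e=\max_l u_2(i,l)-u_2(e).$$
*For $e\notin M^*$ both are positive, and the cost of $e$ is $w_e=1/\max(\alpha_e,\beta_e)^2$.*

We assume throughout that all gaps are below 1, so $w_e>1$.

Number the actions so that $M^*$ is the diagonal, and regard each other cell $(i,j)$ as an arc $i\to j$. The off-diagonal cells of any other perfect matching form a nonempty union of directed cycles.

**Definition 2 [Cover]** *A cover assigns $x_e\in[0,1]$ to each arc so that every directed cycle has total at least 1. We write*
$$V(x)=\sum_e x_ew_e,\qquad S(x)=\Big(\sum_e x_ew_e^2\Big)^{1/2},\qquad \tau^*=\min_x V(x).$$
*A cover with values in $\{0,1\}$ is a feedback arc set $F$. In that case $V(F)=\|w_F\|_1$ and $S(F)=\|w_F\|_2$.*

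**Definition 3 [Core]** *A core is a union $H$ of perfect matchings that strictly contains $M^*$. Let $\mathrm{col}_H(e)$ and $\mathrm{row}_H(e)$ count the cells of $H$ in the column and row of $e$. The core number is*
$$\kappa=\max_H\ \min_{e\in H\setminus M^*}\ \min\Big\{\frac{\mathrm{col}_H(e)}{\alpha_e^2},\ \frac{\mathrm{row}_H(e)}{\beta_e^2}\Big\}.$$

The set of all cells is a core, so $\kappa\ge N$. Every core contains a directed cycle. That cycle meets every feedback arc set $F$, and it has an arc of cost at most $\tau^*$. Hence

$$N\le\kappa\le N\tau^*,\qquad \kappa\le N\max_{e\in F}w_e. \tag{1}$$

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | $0$ | $-\eta$ | $-1/2$ |
| **2** | $-1/2$ | $0$ | $-\eta$ |
| **3** | $-\Delta$ | $-1/2$ | $0$ |

Table 1: The *ring game* for $N=3$, with the same payoffs for both agents. In general, one arc of an $N$-cycle has gap $\Delta\le 1/N$, its other arcs have gap $\eta<\Delta/N$, and all remaining arcs have gap $1/2$. The cells with gap $\eta$ never need to be resolved.

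### 2.2 Pure exploration: Necessary background

Earlier work offers three approaches to our problem. Write $L=\ln(1/\delta)$.

The first is best-arm identification in each line [5, 10]. Gap bounds of this kind also govern the search for a pure equilibrium of a noisy zero-sum game [12, 16]. In the ring game, resolving the lines separately takes $\Omega(NL/\eta^2)$ rounds.

The second uses the fact that $M^*$ is the maximum-weight matching for $u_1+u_2$, and applies combinatorial pure exploration [1, 2]. Such algorithms must be correct on all matrices. In the ring game, raising every ring arc by $2\Delta/N$ changes the best matching. By Equation 2 below, they therefore need $\Omega(N^2L/\Delta^2)$ rounds. Our algorithm needs $O(L/\Delta^2)+\tilde O(N/\Delta^2)$.

The third is to use a general method for identification under constraints [1, 3, 7]. These methods express the coefficient of $L$ as the value of an optimization problem. We identify that value as $\Theta(\tau^*)$. The closest finite-confidence result is due to Chen, Gupta, Li, Qiao and Wang [1]. For $n$ Gaussian arms, their bound is the optimal coefficient times $O(L+n^3)$, plus a term with logarithmic dependence on the gaps. Here $n=2N^2$, so the overhead is $N^6$. We reduce it to $\tilde O(N^2)$, which is optimal, and our main bound is finer still.

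We borrow the guess-and-verify design from [1, 9], the halving schedule from [10], and exponential arc lengths from Garg and Könemann [6]. Simchowitz, Jamieson and Recht [14] showed that moderate confidence has costs that the limit $\delta\to0$ hides.

We use two published results.

**Rounding** (Seymour [13]; weighted form in [4]). In a directed graph on $N$ vertices with arc weights $k_e\ge0$, for every cover $x$ there is a feedback arc set of weight $O(\log N\log\log N)\sum_e x_ek_e$. We need only the factor $O(\log^2N)$.

**Change of measure** [11, Lemma 1]. Suppose all noise is independent standard Gaussian. Consider a run, up to a stopping time of finite mean, that plays cell $e$ a total of $n_e$ times. Its laws in games $G$ and $G'$ have Kullback–Leibler divergence

$$\tfrac12\sum_e \mathbb E_G[n_e]\sum_{i=1,2}\big(u_i(e)-u_i'(e)\big)^2. \tag{2}$$

If some event has probability at least $1-\delta$ in $G$ and at most $\delta$ in $G'$, this divergence is at least $\ln\frac1{2.4\delta}$.

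Our objective is to minimize the expected number of rounds, subject to the following requirement.

**Correctness:** Let $0<\delta\le1/10$. An algorithm is *$\delta$-correct* if, in every coordination game, it stops almost surely and outputs $M^*$ with probability at least $1-\delta$. It is given only $N$ and $\delta$.

The notation $\tilde O$ hides factors polynomial in $\log N$ and in the double logarithm of the full bound.

## 3 A near-optimal algorithm for the perfect monitoring setting

In this section both agents see all payoffs, so they can act as one learner. We describe three stages and then combine them.

### 3.1 Guessing the conventions

The first stage gives every line the same budget. As a line loses cells, it measures the remaining ones more precisely. In a column we use agent 1's payoffs, and in a row agent 2's.

**Guessing the conventions (parameters $K,\lambda$)**

1. Let $H$ contain all cells. A nonempty line is *due* if it has never been tested, or if its number of cells in $H$ is at most half of what it was at the start of its last test.
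2. Take a due line, with $d$ cells in $H$. Set $\rho=\sqrt{d/(32K)}$ and play each of these cells $\lceil2\lambda/\rho^2\rceil$ times. Delete those whose average is more than $2\rho$ below the best average.
3. Delete every cell that lies in no perfect matching of $H$. If some line is due, go to Step 2.
4. If $H$ is a single perfect matching, return it. Otherwise give up.

**Lemma 1** *This stage takes $O(\lambda KN\log N+N^2)$ rounds. With probability at least $1-8N^2e^{-\lambda}$, it returns no matching other than $M^*$, and it returns $M^*$ if $K\ge\kappa$.*

**Proof.** A test takes at most $64\lambda K+d$ rounds. Each line is tested at most $1+\log_2N$ times, and its sizes at these tests sum to at most $2N$. This gives the running time, and shows that at most $4N^2$ averages are computed. Each errs by more than its $\rho$ with conditional probability at most $2e^{-\lambda}$.

Suppose that none does. Then no convention is deleted, and a test deletes every cell whose gap in that line exceeds $4\rho$. At the end, a line with $d'$ cells was last tested at a size $d<2d'$. Its surviving cells therefore have squared gap at most $16\rho^2=d/(2K)<d'/K$. If the final $H$ differs from $M^*$, it is a core showing that $\kappa>K$. ∎

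### 3.2 Finding a cheap certificate

The cells deleted in the first stage may be an expensive certificate to check. The second stage looks for a cheap cover without estimating all the costs.

Given a guess $M$, renumber the actions so that $M$ is the diagonal. A *probe* of the arc $e=(i,j)$ plays $(i,j)$, $(j,j)$ and $(i,i)$. Agent 1 records its payoff at $(j,j)$ minus its payoff at $e$. Agent 2 records its payoff at $(i,i)$ minus its payoff at $e$.

If $M=M^*$, the two records have means $\alpha_e$ and $\beta_e$. If $e$ is itself a convention, both means are negative. An average of $n$ records deviates from its mean by $\rho$ in a given direction with probability at most $e^{-n\rho^2/4}$.

To *test $e$ at price $p=2^s$*, for $s=0,1,\dots$, make $\lceil4p(\lambda+2\ln(s+1))\rceil$ fresh probes. If some agent's average is at least $2/\sqrt p$, the arc becomes *resolved*, with price $p_e=p$. That agent is its *witness* (agent 1 if both qualify).

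**Finding a certificate (parameters $V,S,\lambda$)**

1. Set $Z=343S^2$ and $c(p)=\lceil p^2+pS^2/V\rceil$. Give every arc the load $k_e=0$.
2. For a resolved arc let $c_e=c(p_e)$, $\phi_e=(1+1/c_e)^{k_e-c_e}$ and $y_e=\phi_e/c_e$. For an unresolved arc let $\phi_e=1$ and $y_e=0$. Put $\Phi=\sum_e\phi_e$.
3. Find a shortest directed cycle under the lengths $y$, and call its length $\gamma$. If $\gamma\ge\Phi/(4Z)$, return $\hat x_e=\min(1,y_e/\gamma)$.
4. Add 1 to the load of each arc of the cycle. Whenever the load of an unresolved arc reaches $c(p)$ for a power of two $p$, test that arc at price $p$.
5. If Step 4 has been executed at least $3Z\ln(2N^2)$ times, give up. Otherwise go to Step 2.

Whatever the samples, a returned $\hat x$ is a cover for the graph defined by $M$, supported on resolved arcs.

Since $c(p)\ge p^2$, an arc with load $k_e$ has been tested only at prices up to $\sqrt{k_e}$. The next lemma shows why this is cheap. Its proof is a weighted version of an argument of Huang, Ma, Shapira, Sudakov and Yuster [8] for Eulerian digraphs.

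**Lemma 2** *If $k$ is a sum of indicator vectors of directed cycles and $F$ is a feedback arc set, then*
$$\sum_e\sqrt{k_e}\le2N\Big((1+\ln N)\sum_{e\in F}k_e\Big)^{1/2}.$$

**Proof.** Place the vertices at positions $1,\dots,N$ so that all arcs outside $F$ point forward. Let $\ell_e$ be the distance between the ends of $e$. Every cycle travels as far forward as backward, and all backward arcs lie in $F$. Therefore
$$\sum_ek_e\ell_e=2\sum_{e\text{ backward}}k_e\ell_e\le2N\sum_{e\in F}k_e.$$
There are at most $2N$ arcs of each length, so $\sum_e1/\ell_e\le2N(1+\ln N)$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3** *Suppose that $M=M^*$, that $\lambda\ge1$, and that some cover $x$ has $V(x)\le V$ and $S(x)\le S$. With probability at least $1-7N^2e^{-\lambda}$, all of the following hold.*

*(a) The witness of each resolved arc $e$ has gap at least $1/\sqrt{p_e}$ there.*

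*(b) The stage returns a cover with $\sum_e\hat x_ep_e\le1372\,V$.*

*(c) The stage takes $O\big((\lambda+\log\log(NS+2))\,NS\log^2N\big)$ rounds.*

**Proof.** Draw the outcomes of all possible tests in advance. By a union bound over arcs, agents and prices, every average at price $p$ is within $1/\sqrt p$ of its mean, except with probability at most
$$4N^2e^{-\lambda}\sum_{s\ge0}(s+1)^{-2}\le7N^2e^{-\lambda}.$$
Assume that this event holds. Then (a) is immediate.

For every arc, whether or not the stage resolves it, let $p_e$ be the first price at which its test would succeed, and let $c_e=c(p_e)$. A test succeeds whenever $p\ge9w_e$, so $p_e<18w_e$. Hence

$$\sum_ex_ec_e\le\sum_ex_e\big(1+324w_e^2+18w_eS^2/V\big)\le343S^2=Z. \tag{3}$$

An arc is resolved exactly when $k_e\ge c_e$. Adding 1 to its load raises $\phi_e$ by exactly $y_e$. Each execution of Step 4 thus raises $\Phi$ by $\gamma<\Phi/(4Z)$. Also $(1+1/c)^c\ge2$ for $c\ge1$. After $n$ executions, every arc therefore satisfies

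$$2^{k_e/c_e-1}\le\phi_e\le\Phi\le N^2e^{n/(4Z)}. \tag{4}$$

Since $x$ is a cover, $\sum_ex_ek_e\ge n$. By (3), some arc has $k_e/c_e\ge n/Z$. Then (4) gives $(\ln2-\frac14)\,n/Z\le\ln(2N^2)$, so $n<3Z\ln(2N^2)$. The stage therefore returns before it would give up. At that point
$$\frac{S^2}{V}\sum_e\hat x_ep_e\le\sum_e\hat x_ec_e\le\frac\Phi\gamma\le4Z,$$
which is (b).

Substituting the bound on $n$ into (4) gives $k_e=O(c_e\log N)$ for every arc. By (3), $\sum_ex_ek_e=O(S^2\log N)$. Rounding gives a feedback arc set of total load $O(S^2\log^3N)$, and Lemma 2 yields
$$\sum_e\sqrt{k_e}=O(NS\log^2N).$$
The prices tested on $e$ sum to at most $2\sqrt{k_e}$. Each tested price $2^s$ has $4^s\le n$, so $\ln(s+1)=O(1+\log\log(NS+2))$. This proves (c). ∎

Rounding is used only in the analysis. The algorithm itself computes only shortest cycles.

### 3.3 Checking the certificate

**Checking the certificate (parameter $\lambda$)**

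1. For each arc with $\hat x_e>0$, make $\lceil16p_e(\hat x_eL+\lambda)\rceil$ fresh probes.
2. Accept $M$ if, on every such arc, the witness's average is at least $1/(2\sqrt{p_e})$.

**Lemma 4** *Condition on the first two stages. If $M\ne M^*$, it is accepted with probability at most $\delta e^{-\lambda}$. If $M=M^*$ and Lemma 3(a) holds, it is accepted with probability at least $1-N^2e^{-\lambda}$.*

**Proof.** The average on arc $e$ deviates by $1/(2\sqrt{p_e})$ in a given direction with probability at most $e^{-\hat x_eL-\lambda}$. The second claim follows by a union bound.

If $M\ne M^*$, the graph defined by $M$ has a directed cycle consisting of true conventions. All records on this cycle have negative means, and $\hat x$ sums to at least 1 on it. Probes of different arcs are independent. So the checked arcs of this cycle all pass with probability at most $e^{-L-\lambda}$. ∎

The complete algorithm doubles its budget until a guess is accepted.

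**Learning the conventions (perfect monitoring setting)**

For epochs $t=\lceil2\log_2N\rceil,\ \lceil2\log_2N\rceil+1,\dots$ do:

1. Set $\lambda_t=\ln(64N^2t^2)$, $K_t=2^t/(N\lambda_t^2)$, $S_t=2^t/(N\lambda_t^3)$ and $V_t=2^t/L$.
2. Run the three stages with these parameters. If $M$ is accepted, output it and stop.
3. Move to the next epoch if a stage gives up, if $M$ is rejected, or as soon as the epoch has used $C_02^t$ rounds. Here $C_0$ is a sufficiently large absolute constant.

**Theorem 1** *The algorithm is $\delta$-correct. In every coordination game and for every cover $x$, its expected number of rounds is*
$$O\Big(V(x)\,L+N\big(S(x)+\kappa\big)\Lambda^3\Big),$$
*where $\Lambda=\ln N+\ln\ln\big(V(x)L+NS(x)+N\kappa\big)$.*

**Proof.** By Lemma 4, the probability of a wrong output is at most $\sum_t\delta e^{-\lambda_t}\le\delta$.

Let $t_0$ be the first epoch with $2^t\ge V(x)L+N(S(x)+\kappa)\lambda_t^3$. The inequality persists in later epochs, because $\lambda_{t+1}^3\le2\lambda_t^3$. Moreover $\lambda_{t_0}=O(\Lambda)$, so $2^{t_0}$ is of the claimed order.

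In an epoch $t\ge t_0$ we have $K_t\ge\kappa$, $S_t\ge S(x)$ and $V_t\ge V(x)$. The favorable events of Lemmas 1, 3 and 4 then hold together with probability at least $1-16N^2e^{-\lambda_t}\ge3/4$.

On these events the first two stages take $O(2^t)$ rounds. The third takes $O(LV_t+\lambda_t\sum_{e\text{ resolved}}p_e)$ rounds. This is also $O(2^t)$, since the second stage already spent at least $4\lambda_tp_e$ probes on each resolved arc. For large enough $C_0$, the epoch therefore ends in acceptance.

The expected number of rounds is thus at most $C_0\sum_t2^t\min(1,4^{t_0-t})=O(2^{t_0})$. ∎

**Corollary 1** *The algorithm takes $O(\tau^*L)+\tilde O(N^2\tau^*)$ expected rounds.*

**Proof.** Take an optimal cover. Set its entries below $1/(2N)$ to zero, and double the others, capping them at 1. A cycle has at most $N$ arcs, so the result $x$ is a cover. It has $V(x)\le2\tau^*$, and $w_e\le2N\tau^*$ on its support. Hence $S(x)\le2\sqrt N\tau^*$. Now apply (1) and Theorem 1. ∎

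When $L$ is small, the first stage alone can be faster. Run it in epoch $t$ with $\lambda=\lambda_t+L$ and $K=2^t/(N\lambda_t\lambda)$, and output the first matching it returns. By Lemma 1 and the same summation, this is $\delta$-correct and takes $\tilde O(N\kappa L)$ expected rounds. Alternating the rounds of the two algorithms, each with error $\delta/2$, gives a single algorithm that takes

$$\tilde O\Big(V(x)L+N\kappa+\min\{NS(x),\ N\kappa L\}\Big) \tag{5}$$

expected rounds for every cover $x$.

## 4 A near-optimal algorithm for the imperfect monitoring setting

Now each agent sees only the joint actions and its own payoffs. Following [15], we also require that the agents do not signal their preferences among the conventions. Our algorithm suits this requirement, because it never compares one agent's payoffs at two different conventions.

**Learning the conventions (imperfect monitoring setting)**

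1. Establish a common numbering of the actions by playing them in order, as in [15].
2. Run the algorithm of Section 3. To announce a bit, an agent plays its action 1 or 2 for one round. These rounds do not count against the epoch's budget.
3. After a line test, the agent whose payoffs were used announces which cells to delete. After a price test, each agent announces whether it met the threshold. After an arc is checked, its witness announces whether it passed.

**Theorem 2** *Theorem 1, Corollary 1 and the bound (5) hold under imperfect monitoring. Moreover, for fixed noise laws, the distribution of the whole sequence of joint actions is unchanged if $u_1(i,j)$ is replaced by $u_1(i,j)+f(j)$ and $u_2(i,j)$ by $u_2(i,j)+g(i)$, for arbitrary functions $f$ and $g$.*

**Proof.** Every decision of the algorithm is a deterministic function of the announced bits, with ties broken by the common numbering. Both agents can therefore follow it. No test produces more bits than the number of rounds it used, so the running time at most doubles, apart from $N$ initial rounds.

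Agent 1's bits depend only on differences between its payoffs within a column. Agent 2's bits depend only on differences between its payoffs within a row. With the same noise, the original and shifted games thus produce the same play. ∎

Each line holds exactly one convention, so $f$ and $g$ can give the conventions any payoffs at all. The play reveals information about gaps, but it is equally consistent with every ranking of the conventions.

Once $M^*$ is known, the agents can estimate their own payoffs on it and bargain as in [15]. Under perfect monitoring they can instead apply median elimination [5] to $u_1+u_2$ on $M^*$. In $O(NL/\epsilon^2)$ further rounds, and with further error probability $\delta$, this finds a convention whose total payoff is within $2\epsilon$ of the best. No other convention then improves both payoffs by more than $\epsilon$, so it is $\epsilon$-Pareto-optimal.

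## 5 Matching lower bounds

In this section all noise is independent standard Gaussian. The bounds hold under perfect monitoring, and hence also under imperfect monitoring.

**Theorem 3** *In every coordination game, every $\delta$-correct algorithm takes at least $\tau^*L/2$ expected rounds.*

**Proof.** We may assume that the expectation is finite. Fix a directed cycle $C$. On each arc $e\in C$, raise $u_1$ by $\alpha_e+\eta$ and $u_2$ by $\beta_e+\eta$, for a small $\eta>0$. We call this *flipping $C$*.

Each line contains at most one changed cell. The arcs of $C$ are now strict equilibria, and the diagonal cells off $C$ remain so. The result is a coordination game with different conventions.

Apply (2) and let $\eta\to0$. This gives
$$\sum_{e\in C}\frac{\mathbb E[n_e]}{w_e}\ge\ln\frac1{2.4\delta}\ge\frac L2.$$
So $x_e=\min\{1,\ 2\mathbb E[n_e]/(Lw_e)\}$ is a cover, and $\tau^*\le V(x)\le\frac2L\sum_e\mathbb E[n_e]$. ∎

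Together with Corollary 1, this determines the cost of every game up to an absolute constant as $\delta\to0$.

We next show that (5) is optimal at every confidence level. By (1) and the usual inequalities between norms, every feedback arc set satisfies $S(F)\le V(F)\le NS(F)$ and $\kappa\le NS(F)$, so we impose the same relations on the parameters. We also take $N^2\le V\le NK$. Every feedback arc set costs $\Omega(N^2)$, and when $V>NK$ the first stage alone gives the better bound.

**Theorem 4** *Let $N\ge16$, $S\le V\le NS$, $K\le NS$ and $N^2\le V\le NK$. For every $\delta$-correct algorithm there is a coordination game with $\kappa=O(K)$, and with a feedback arc set $F$ satisfying $V(F)=O(V)$ and $S(F)=O(S)$, in which the algorithm takes*
$$\Omega\Big(VL+NK+\min\{NS,\ NKL\}\Big)$$
*expected rounds. All implied constants are absolute, and the game can be taken to have $u_1=u_2$.*

**Proof.** It suffices to force each term separately. The hypotheses imply $S,K\ge N$. Throughout, $u_1=u_2$, and $\eta>0$ is sufficiently small in terms of all other parameters.

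In the last two constructions, cells not declared *live* are *dead* and pay $-1/2$. Dead cells have cost at most 4, and we put them all in $F$. They add $O(N^2)$ to $V(F)$ and $O(N)$ to $S(F)$. A core containing a dead cell has value at most $4N$ in Definition 3.

*The term $VL$.* Give every off-diagonal cell the gap $\Delta$, where $\Delta^{-2}=64V/N^2$, and let $F$ contain all arcs. Then $V(F)\le64V$, $S(F)\le64S$ and $\kappa\le64K$. The cycles of length two are arc-disjoint, so $\tau^*\ge\binom N2\Delta^{-2}=\Omega(V)$. Now apply Theorem 3.

*The term $NK$.* Let $n=\lceil N/2\rceil$ and $\Delta^{-2}=64K/N$. The live cells are:

- $(r_a,c_a)$ and $(r_{a+1},c_a)$ for $1\le a<n$, a path on $n$ rows and $n-1$ columns;
- $(r'_b,c'_b)$ and $(r'_b,c'_{b+1})$ for $1\le b<n$, a path on $n-1$ further rows and $n$ further columns;
- the $n^2$ *cross cells* $(r_a,c'_b)$;
- if $N$ is even, the cell joining the remaining row and column.

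A live perfect matching contains exactly one cross cell $(r_a,c'_b)$ and is determined by it. Call this matching $M_{ab}$. In the game $G_{ab}$, that cross cell pays $\Delta$, the other cells of $M_{ab}$ pay $\eta$, and the remaining live cells pay 0. The conventions of $G_{ab}$ are $M_{ab}$.

Every other live perfect matching uses one of the at most four path cells in row $r_a$ or column $c'_b$. Each of these has cost $\Delta^{-2}\le64S$. Adding them to $F$ meets the requirements on $V(F)$ and $S(F)$, and (1) gives $\kappa=O(K)$.

Run the algorithm for at most $T_0=n^2/(8\Delta^2)$ rounds on the matrix in which all live cells pay 0. On average over $(a,b)$, it outputs $M_{ab}$ with probability at most $1/n^2$, and it plays $(r_a,c'_b)$ at most $T_0/n^2$ times. By (2), the average divergence from this run to the run in $G_{ab}$ is at most $1/8+T_0\eta^2$.

By the inequalities of Pinsker and Jensen, in some $G_{ab}$ the algorithm outputs $M_{ab}$ within $T_0$ rounds with probability at most $1/2$. In that game it runs longer than $T_0=\Omega(NK)$ with probability at least $0.4$.

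*The term $\min\{NS,NKL\}$.* Set
$$b=\Big\lceil\frac V{16S}\Big\rceil,\qquad g=\Big\lfloor\frac N{6b}\Big\rfloor,\qquad n=\Big\lfloor\frac N4\Big\rfloor,\qquad \Delta^{-2}=\frac{64S}b.$$
Then $b\le N/8$ and $gb\ge N/12$. Diagonal cells pay 0. Choose distinct vertices $h_0,\dots,h_g,v_1,\dots,v_n$ and further disjoint sets $X_1,Y_1,\dots,X_g,Y_g$ of $b$ vertices each. At most $N$ vertices are used. The live arcs are all arcs of the forms
$$h_{l-1}\to X_l\to Y_l\to h_l\quad(1\le l\le g),\qquad h_g\to v_i\to h_0\quad(1\le i\le n).$$
Call $X_l\times Y_l$ *block $l$*, and call the arcs $h_g\to v_i$ *gates*. Block arcs have gap $\Delta$, gates have gap $(64K)^{-1/2}$, and all other live arcs have gap $\eta$.

Choose an arc $z_l$ independently and uniformly from each block. The game $G_0(z)$ is obtained by reducing the gap of every $z_l$ to $\eta$. The game $G_l(z)$ is obtained by doing so in every block except block $l$.

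Every live cycle crosses each block and one gate. In $G_l(z)$, block $l$ and the dead cells therefore form a feedback arc set, with
$$V(F)=O(N^2+b^2\Delta^{-2})=O(V),\qquad S(F)=O(N+b\Delta^{-2})=O(S).$$
The column of a gate has only two live cells, so $\kappa\le128K$. Thus each $G_l(z)$ with $l\ge1$ meets the requirements.

Let $T_0=\min\{nKL,\ gb^2/(500\Delta^2)\}=\Omega(\min\{NKL,NS\})$. Let $E$ be the event that the algorithm outputs the diagonal within $T_0$ rounds.

We first show that $E$ is unlikely in $G_0(z)$. Some gate is played at most $T_0/n$ times in expectation during the first $T_0$ rounds. Flip the cycle through this gate and $z_1,\dots,z_g$. By (2), the divergence over these rounds is at most $L/64+o(1)$ as $\eta\to0$. In the flipped game $E$ has probability at most $\delta$, so the divergence is at least $L\Pr(E)-\ln2$. As $L\ge\ln10$, we get $\Pr(E)\le1/3$ in $G_0(z)$.

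Next, average over $z$. Some block $l$ is played at most $T_0/g$ times in expectation during the first $T_0$ rounds of $G_0(z)$. Put $m=10T_0/g$. Let $E'$ be the event that $E$ occurs or that block $l$ is played more than $m$ times in these rounds. Its average probability in $G_0(z)$ is at most $1/3+1/10$.

The event $E'$ is determined by the run halted at time $T_0$, or just before its number of plays in block $l$ would exceed $m$. The games $G_l(z)$ and $G_0(z)$ differ only at $z_l$, and $G_l(z)$ does not depend on $z_l$. In $G_l(z)$, the halted run therefore plays $z_l$ at most $m/b^2$ times on average. By (2), its average divergence to the halted run in $G_0(z)$ is at most $m\Delta^2/b^2\le1/50$.

The inequalities of Pinsker and Jensen now bound the average probability of $E'$ in $G_l(z)$ by $1/3+1/10+1/10<0.54$. Since $E\subseteq E'$, in some $G_l(z)$ the algorithm runs longer than $T_0$ with probability at least $0.36$. ∎

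The $\ell_2$ term can dominate the others polynomially. Take $V=N^3$, $S=N^{11/4}$, $K=N^{5/2}$ and $L=N^{1/2}$. Guessing the conventions takes $\tilde O(N^{7/2})$ rounds, and so does checking a given cheap certificate. Yet every correct algorithm needs $\Omega(N^{15/4})$ rounds in some such game.

Taking $V=S=N^2$ and $K=N^3$ shows that the factor $N^2$ in Corollary 1 cannot be lowered.

## 6 Conclusions and future research

We determined how much of a coordination game must be learned to identify its conventions. At high confidence the cost is that of a fractional feedback arc set, in every game. At finite confidence the agents must also guess the conventions and find a certificate, and we gave bounds for the total that are minimax optimal up to logarithmic factors. Imperfect monitoring costs only a constant factor and does not require the agents to disclose how they rank the conventions.

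Our lower bounds concern identifying all the conventions, which is the first phase of the algorithms in [15]. Finding a single Pareto-optimal convention can be cheaper, and its exact cost remains open. It would also be interesting to remove the logarithmic factors from the two search terms, and to treat games with more than two agents.
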